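# Kinks vs. Kinks: Exactly Which Sources Are Identifiable in Piecewise Affine nICA

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear Independent Component Analysis (nICA) asks when hidden independent factors can be recovered from a nonlinear mixture. Manring and Huang proved that Laplace-like sources can be recovered from real analytic mixtures. We determine how far this extends to piecewise affine mixtures, that is, to ReLU networks. For positive continuous source densities we give a necessary and sufficient condition for identifiability. With three or more identically distributed sources, the condition is that the density is not Gaussian and its logarithm is not affine on any interval. The Laplace distribution fails this condition, and the failure is severe. LeakyReLU Normalizing Flows that fit the data exactly can approximate every measure preserving rearrangement of the sources that keeps their $\ell_1$ norm. It follows that even real analytic flows of fixed depth admit no uniform sample bound for recovering Laplace sources.

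## 1 Introduction

Nonlinear Independent Component Analysis (nICA) is a basic model of representation learning. An observation $x\in\mathbb R^m$ is generated from independent sources $s=(s_1,\dots,s_k)$ by

$$x=f(s)+\epsilon, \tag{1}$$

where $f$ is injective and $\epsilon$ is independent noise. Without restrictions on $f$, the law of $x$ does not determine the sources (Hyvärinen and Pajunen, 1999).

Manring and Huang (2026) obtain identifiability when $f$ is real analytic and the source density has kinks, as the Laplace density does. In their experiments, recovery fails when analytic activations are replaced by LeakyReLU. Their counterexample to dropping analyticity is not piecewise affine, however. It therefore leaves open whether their theorem holds for ReLU-type networks.

For Laplace sources it does not. If $X,Y$ are independent standard Laplace variables, then so are

$$\frac{X-Y}{2}+\operatorname{median}(X,-Y,0)\quad\text{and}\quad\frac{X+Y}{2}+\operatorname{median}(X,Y,0). \tag{2}$$

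In this paper we find all source laws with positive continuous densities for which such examples exist (Theorem 1). The result is a Darmois–Skitovich theorem for ReLU networks. Apart from Gaussianity, the only obstructions come from intervals on which a log-density is affine.

We then measure the ambiguity for $k\ge3$ Laplace sources. Only $\|s\|_1$ can be recovered, even within dense invertible LeakyReLU networks of width $k$ (Theorem 2). This also gives a lower bound for the real analytic model (Corollary 1).

## 2 Related Work

One route to identifiability uses auxiliary variables (Khemakhem et al., 2020). The other, which we follow, restricts the class of mixing functions (Buchholz et al., 2022; Manring and Huang, 2026).

The closest result for piecewise affine mixing is due to Kivva et al. (2022). They identify injective decoders up to an affine map under Gaussian mixture priors, and note an extension to certain other analytic mixtures. Xu et al. (2026) allow degenerate Gaussian components, and Wu (2026) allows discontinuous and non-injective decoders with Gaussian mixture priors. These works give sufficient conditions within parametric families, and they permit dependent sources. We require independence, allow arbitrary positive continuous densities, and obtain an exact criterion.

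Particular piecewise linear maps have long been known to preserve independence. The minimum and the difference of two independent exponential variables are independent (see Ferguson, 1964). Further examples, with truncated exponential and asymmetric Laplace laws, come from ultra-discrete integrable systems (Croydon and Sasada, 2020; Bao and Noack, 2021). That literature fixes a map of two variables and finds the laws that go with it. Our criterion covers all injective piecewise affine maps in every dimension.

Several of our tools are borrowed. Eliminating ridge functions by differentiation comes from proofs of the Darmois–Skitovich theorem (Kagan et al., 1973). Moving points along level curves of the density is a standard source of smooth counterexamples (Hyvärinen and Pajunen, 1999; Buchholz et al., 2022). LeakyReLU identities like those in Section 4.1 appear in Duan et al. (2022). Approximation by permutations of cubes follows Lax (1971) and Brenier and Gangbo (2003).

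## 3 Preliminaries

**Definition 1 (Piecewise Affine Map).** A map is *piecewise affine* (PA) if it is continuous and its domain is covered by finitely many convex polyhedra on each of which it is affine. A map is *trivial* if it is a composition of a coordinate permutation, an invertible diagonal scaling and a translation.

The PA maps on $\mathbb R^k$ are exactly the ReLU networks (Arora et al., 2018).

Throughout, a *source density* $\rho_i$ is continuous and positive on an open interval $D_i$ and is zero elsewhere. We write $\phi_i=\log\rho_i$, $D=\prod_iD_i$ and $\Phi(s)=\sum_i\phi_i(s_i)$, and $\mu$ is the law of $s$. For a competing model we write $\tilde\rho_i,\psi_i,\tilde D,\Psi,\tilde\mu$. Also $t_+=\max(t,0)$.

**Definition 2 (Affine Pieces).** Source $i$ has

- an *exponential piece* if $\phi_i$ is affine on some nonempty open interval;
- a *plateau* if $\phi_i$ is constant on some nonempty open interval;
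- a *polygonal peak* if there are $a<b<c$ in $D_i$ such that $\phi_i$ is PA on $[a,c]$ and $\phi_i(b)>\max\{\phi_i(a),\phi_i(c)\}$;
- a *polygonal valley* if $-\phi_i$ satisfies the previous condition.

Each of the last three properties implies the first.

**Definition 3 (Identifiability).** Let $f:\mathbb R^k\to\mathbb R^m$ be injective and PA. The model $(f,\mu)$ is *identifiable* if, for every model $(\tilde f,\tilde\mu)$ of the same kind that gives the same law of $x$, the map $\tilde f^{-1}\circ f$ is trivial on $D$.

The competitor may use any architecture and any source densities.

## 4 Main Result

We first reduce the problem to a map between source spaces, under the usual condition on the noise.

**Assumption 1 (Khemakhem et al., 2020).** The law of $\epsilon$ is known, and its characteristic function is nonzero almost everywhere. The case $\epsilon=0$ is allowed.

**Lemma 1.** If two models give the same law of $x$, then $h=\tilde f^{-1}\circ f$ is a PA homeomorphism from $D$ onto $\tilde D$ that carries $\mu$ to $\tilde\mu$. Its Jacobian determinant is constant, and

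$$\Phi(s)=\Psi(h(s))+\log|\det J_h|\qquad\text{for all }s\in D. \tag{3}$$

If $D=\mathbb R^k$, then $\tilde D=\mathbb R^k$.

*Proof.* Dividing characteristic functions gives $f_\#\mu=\tilde f_\#\tilde\mu$. An injective PA map on $\mathbb R^k$ is closed and has a PA inverse on its image. Comparing supports shows that $h$ is a PA homeomorphism between the closures of $D$ and $\tilde D$. Invariance of domain gives $h(D)=\tilde D$. If $D=\mathbb R^k$, then $\tilde D$ is both open and closed.

The change of variables formula gives (3) inside each piece. So the continuous function $\Phi-\Psi\circ h$ takes finitely many values, and it is therefore constant. Pieces that share a facet have determinants of the same sign, since otherwise $h$ would fold one over the other. ∎

**Assumption 2.** The true sources satisfy the following.

1. At most one is Gaussian.
2. At most two have an exponential piece.
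3. At most one has a plateau, at most one has a polygonal peak, and at most one has a polygonal valley.

**Theorem 1.** Suppose that Assumption 1 holds and every $D_i=\mathbb R$.

(a) If Assumption 2 holds, the model is identifiable for every injective PA map $f$.

(b) If Assumption 2 fails, the model is identifiable for no such $f$, even when the source densities are known.

For general intervals $D_i$, part (b) still holds, and part (a) holds when at most one source has an exponential piece.

The table applies the theorem to identically distributed sources.

| Source density | Meets the kink condition of Manring and Huang | PA identifiable, $k=2$ | PA identifiable, $k\ge3$ |
|---|---|---|---|
| Laplace, also asymmetric or truncated | yes | no | no |
| Mixture of two Laplace laws with equal scales and distinct centers | yes | yes | no |
| Huber | no | yes | no |
| Triangular, or elastic net $\propto e^{-\lvert s\rvert-s^2}$ | yes | yes | yes |
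| Logistic or Student $t$ | no | yes | yes |

We prove part (a) here and part (b) in Section 4.2.

*Proof of Theorem 1(a).* There are three steps. First we show that $h$ can bend only in directions where the log-densities are affine. Next we separate the sources that have no exponential piece. Last we treat the remaining two sources.

Fix finitely many hyperplanes such that $h$ is affine on each *cell*, meaning each component of their complement in $D$. A *wall point* is a point of $D$ on exactly one of the hyperplanes. Any two cells are joined by a segment that meets the hyperplanes only at wall points.

At a wall point with normal $n$, continuity implies that the two Jacobians have the form $A$ and $A(I+vn^\top)$. We call $v$ the *bend*. The two determinants are equal, so $n\cdot v=0$.

**Step 1. If $v$ is the bend at a wall point $p$ and $v_i\ne0$, then $\phi_i$ is affine near $p_i$.**

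Translate so that $p=h(p)=0$, and absorb the constant in (3) into $\psi_1$. Put $w=Av$. Near $0$,

$$h(s)=As+(n\cdot s)_+w,\qquad h(s+tv)=h(s)+tw.$$

For a smooth function $\eta$ supported in a small fixed interval around $0$, define

$$F(s)=\int\Phi(s+tv)\,\eta'(t)\,dt,\qquad K(s)=\int\Psi(As+tw)\,\eta'(t)\,dt.$$

Both functions are smooth near $0$. Indeed, terms with $v_i=0$ or $w_j=0$ integrate to zero, and the other terms are mollified. By (3), $F(s)=K(s+(n\cdot s)_+v)$. Computing $H=\nabla^2F(0)$ from the two sides of the wall gives

$$H=\nabla^2K(0)=(I+nv^\top)H(I+vn^\top).$$

Thus $n(Hv)^\top+(Hv)n^\top+(v^\top Hv)nn^\top=0$. Multiplying on the right by $v$ gives $v^\top Hv=0$. The remaining identity then forces $Hv=0$.

The matrix $H$ is diagonal. If $v_i\ne0$, then

$$0=H_{ii}=v_i^{-2}\int\phi_i(tv_i)\,\eta'''(t)\,dt$$

for every $\eta$. So $\phi_i$ is a polynomial of degree at most two near $0$. Similarly $H=A^\top\tilde HA$ with $\tilde H$ diagonal and $\tilde Hw=0$. So the same conclusion holds for $\psi_j$ whenever $w_j\ne0$.

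It follows that $\partial_v\Phi(s)=c+a\cdot s$ and $\partial_w\Psi(y)=c'+b\cdot y$ near $0$. Here $a_i=\phi_i''v_i$ when $v_i\neq 0$ and $a_i=0$ otherwise, and $b$ is related to $w$ in the same way. We must show that $a=0$.

The identity $\partial_v\Phi=(\partial_w\Psi)\circ h$ gives

$$c=c',\qquad a=A^\top b,\qquad a\cdot v=b\cdot w=0.$$

Hence $\Psi(y+tw)=\Psi(y)+t(c+b\cdot y)$, and (3) becomes

$$\sum_i\phi_i(s_i)-\sum_j\psi_j((As)_j)=(n\cdot s)_+(c+a\cdot s). \tag{4}$$

Suppose that $a\ne0$. This vector is orthogonal to $v$ and is supported where $v$ is nonzero, so it has at least two nonzero entries. The same is true of $b$. Therefore $a$ is parallel to none of the ridge directions $e_i$ and $A^\top e_j$ on the left of (4).

For each ridge direction $r$ not parallel to $n$, choose $d_r\perp r$ with $n\cdot d_r=1$. Let $P=\prod_r\partial_{d_r}$, acting on distributions. There are two cases.

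- If $a$ is not parallel to $n$, choose $u\perp n$ with $a\cdot u=1$. Then $P\partial_u$ annihilates the left side of (4). It turns the right side into a derivative of $t_+$, evaluated at $t=n\cdot s$.
- If $a=\lambda n$ with $\lambda\neq0$, then no ridge direction is parallel to $n$, so $P$ annihilates the left side. It turns the right side into a derivative of $t_+(c+\lambda t)$.

Neither function of $t$ is a polynomial near $0$, so neither derivative vanishes there. This contradiction proves that $a=0$.

**Step 2. Reduction to the sources with exponential pieces.**

Let $E$ be the set of these sources and $V=\operatorname{span}\{e_i:i\in E\}$. Define $\tilde E$ and $\tilde V$ likewise. By Step 1, every bend lies in $V$. So for any two cell Jacobians $A,A'$, the range of $A^{-1}A'-I$ lies in $V$. Hence $W=AV$ is the same for all cells, and the range of $A'-A$ lies in $W$.

Let $L(s)$ be the space of vectors $u$ for which the distribution $\partial_u\Phi$ is constant near $s$. It is spanned by those $e_i$ for which $\phi_i$ is affine near $s_i$. Define $\tilde L$ from $\Psi$. Whenever $h$ is affine near $s$, equation (3) gives

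$$J_h(s)\,L(s)=\tilde L(h(s)). \tag{5}$$

We have $L(s)\subseteq V$, with equality on a nonempty open set. The same holds for $\tilde L$ and $\tilde V$. So (5) gives both inclusions in $W=\tilde V$.

Relabel the outputs so that $\tilde E=E$, and write $s=(s_E,s')$. We have shown that

$$h(s_E,s')=\big(g(s_E,s'),\ Bs'+b_0\big)$$

for a constant invertible matrix $B$. We now use the identifiability theorem of linear ICA (Comon, 1994; Eriksson and Koivunen, 2004). It states that an invertible matrix taking independent nondegenerate variables, at most one of them Gaussian, to independent variables is a scaled permutation. Thus $B$ is a scaled permutation.

For fixed $s'$, the map $g(\cdot,s')$ is a PA homeomorphism with constant determinant. By (3), it carries the marginal $\mu_E$ to a multiple of $\tilde\mu_E$, and hence to $\tilde\mu_E$. Only finitely many trivial maps do this, because a monotone map between two source densities is determined by its direction. So if every $g(\cdot,s')$ is trivial, continuity makes it independent of $s'$, and $h$ is trivial.

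If $|E|=0$ there is nothing more to prove. If $|E|=1$, a constant determinant makes $g(\cdot,s')$ affine. So far the intervals $D_i$ have been arbitrary.

**Step 3. Two sources with exponential pieces.**

It remains to prove the theorem when $k=|E|=2$ and $D=\mathbb R^2$. We show that $h$ is trivial on strips where a log-density is not affine, and then follow level curves of $\Phi$ out of those strips. Item 3 of Assumption 2 ensures that these curves reach a dense subset of the rest of the plane. The full argument is in Appendix A. ∎

### 4.1 Model Architecture

Fix $\alpha\in(0,1)$, and let $\sigma(x)=\max(x,\alpha x)$ act on every coordinate. A *flow* of depth $\ell$ is a map

$$T_\ell\circ\sigma\circ T_{\ell-1}\circ\dots\circ\sigma\circ T_0,$$

where each $T_i$ is an invertible affine map of $\mathbb R^k$. Flows form a group, since $\sigma^{-1}(x)=-\sigma(-x)/\alpha$. Although each layer bends along entire hyperplanes, a flow can act locally.

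**Lemma 2.** Let $2\le j\le k$ and $Q=[-1,1]^2\times[0,1]^{j-2}$. There are volume preserving flows $\Gamma_\theta$, for $0<\theta<1/2$, with the following properties.

1. $\Gamma_\theta$ changes only $x_1$ and $x_2$, by amounts that depend only on $(x_1,\dots,x_j)$.
2. It is the identity when $(x_1,\dots,x_j)\notin Q$.
3. As $\theta\to0$, it converges almost everywhere to a map that cyclically permutes three of the four unit cubes of $Q$ by translations and fixes the fourth.

*Proof.* We have $\sigma(-\sigma(x))=-\alpha x$. So $S(x)=(\sigma(\sigma(x_1)),x_2,\dots,x_k)$ is a flow. Conjugating a linear shear by $S$ gives a flow that adds a multiple of

$$\sigma(\sigma(x_1))=\alpha^2x_1+(1-\alpha^2)(x_1)_+$$

to $x_2$. By composing such maps with affine ones, a flow can add any PA function of one coordinate to another coordinate.

Let $\kappa(x)=\min(1,x_+/\theta)$. Define $\beta_0=1$ and

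$$\beta_l(z_1,\dots,z_l)=\kappa(z_l)-\kappa\big(z_l-(1-\theta)\beta_{l-1}(z_1,\dots,z_{l-1})\big).$$

By induction, $\beta_l$ takes values in $[0,1]$, vanishes outside $(0,1)^l$, and equals $1$ on $[\theta,1-\theta]^l$. Also by induction, a flow can add any multiple $\lambda\beta_l$ to a further coordinate $u$, in four moves:

1. Add $\lambda\kappa(z_l)$ to $u$.
2. Subtract $(1-\theta)\beta_{l-1}$ from $z_l$.
3. Subtract $\lambda\kappa(z_l)$ from $u$.
4. Undo the second move.

Let $a$ add $\beta_{j-1}(x_2,x_3,\dots,x_j)$ to $x_1$, and let $b$ add $\beta_{j-1}(x_1,x_3,\dots,x_j)$ to $x_2$. As in sliding puzzles, we take the commutator $\Gamma_\theta=b^{-1}a^{-1}ba$. It preserves volume and has property 1.

If $|x_1|\ge1$, then $b$ fixes both $x$ and $a(x)$. If $|x_2|\ge1$, then $a$ fixes both $x$ and $b(x)$. If $x_l\notin(0,1)$ for some $3\le l\le j$, then $a$ and $b$ both fix $x$. In each case $\Gamma_\theta(x)=x$, which is property 2.

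At a point with no integer coordinate, and for small $\theta$, each of the four factors moves the point by $0$ or $1$. Label the unit cubes by their lower corners in $(x_1,x_2)$. Following the four moves gives

$$(0,0)\to(0,-1)\to(-1,0)\to(0,0),$$

with $(-1,-1)$ fixed. ∎

### 4.2 Assumption Tightness

*Proof of Theorem 1(b).* It suffices to construct a nontrivial PA homeomorphism $h$ of $\mathbb R^k$ that preserves $\mu$, since we can then take $\tilde f=f\circ h^{-1}$. In each case $h$ leaves the other sources unchanged.

*Two Gaussian sources.* Standardize them, rotate by $\pi/4$, and undo the standardization.

*Three exponential pieces.* The sum of the three log-densities is affine on a box. Choose affine coordinates $(x_1,x_2,x_3)$ in which this affine function depends only on $x_3$ and the set $Q$ of Lemma 2, with $j=3$, lies in the box. Take $h=\Gamma_\theta$ for small $\theta$.

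*Two plateaus.* Use the same construction with $j=2$.

*Two polygonal peaks.* There is a closed rectangle $R$, divided into a finite grid, such that $\Phi=\phi_1+\phi_2$ is affine on each grid cell and $\max_R\Phi>\max_{\partial R}\Phi$. Between these two values, choose an interval $[c_0,c_1]$ containing no value of $\Phi$ at a grid vertex. A component of $\{c_0\le\Phi\le c_1\}\cap R$ is then a closed chain of trapezoids.

The field $X=(-\phi_2',\phi_1')$ is constant and nonzero on each trapezoid, and it runs around the level curves. Let $t$ be the travel time along $X$ from one fixed grid edge. Then $t$ is affine on each trapezoid, and the period $p(c)$ of level $c$ is affine in $c$. The coordinates $(\Phi,t)$ have Jacobian determinant $X\cdot\nabla t=1$.

Take a small tent function $\tau$ that vanishes at $c_0$ and $c_1$, and define

$$h:(c,t)\mapsto\big(c,\ t+\tau(c)\bmod p(c)\big).$$

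Extended by the identity, this is a PA homeomorphism that preserves area and $\Phi$. *Two polygonal valleys* are handled by using $-\Phi$.

Apart from the rotation, each of these maps is the identity on an open subset of $D$ but not on all of $D$. So none is trivial. ∎

The map in (2) is a twist of this kind, and it can be checked directly. It equals $\frac12(x-y,\,x+3y)$ for $0\le y\le x$ and $\frac12(x-y,\,3x+y)$ for $0\le x\le y$, and it commutes with rotation by $\pi/2$. So it sends each of the eight sectors of angle $\pi/4$ onto the next, has determinant $1$, and preserves $|x|+|y|$.

### 4.3 Limitations

The support condition in Theorem 1(a) cannot simply be removed. The density proportional to $e^{-x-y}$ on $(0,1)\times(0,2)$ satisfies Assumption 2. Yet it is preserved by the nontrivial PA map that reverses each level segment of $x+y$. We do not classify the case of restricted supports with exactly two sources that have exponential pieces.

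Theorem 1 concerns exact laws and injective decoders. The flows in our counterexamples are also much deeper than the six-layer flows trained by Manring and Huang. They rule out a general identifiability theorem for LeakyReLU flows, but they do not explain the outcome of those particular runs.

## 5 The Laplace Prior

We now measure how much is lost. In this section $\mu$ has density $2^{-k}e^{-\|s\|_1}$. Let $\mathcal T$ be the set of measurable maps $\mathbb R^k\to\mathbb R^k$ that preserve both $\mu$ and $\|\cdot\|_1$. These maps need not be continuous or invertible.

**Theorem 2.** Every PA homeomorphism that preserves $\mu$ belongs to $\mathcal T$. If $k\ge3$, the flows that preserve $\mu$ exactly are dense in $\mathcal T$ in the $L^2(\mu)$ norm.

*Proof.* By (3), $\|h(s)\|_1-\|s\|_1$ is constant. Both terms have minimum $0$, so the constant is $0$. This proves the first claim.

Let $\mathcal G$ be the closure of the $\mu$-preserving flows. On $\mathcal T$, convergence in $L^2(\mu)$ is the same as convergence in measure, since all maps are dominated by $\|s\|_1$. The set $\mathcal G$ is closed under composition. Indeed, if $S_n\to S$ and $T_n\to T$, then

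$$\|S_n\circ T_n-S\circ T\|\le\|S_n-S\|+\|S\circ T_n-S\circ T\|,$$

and the last term tends to $0$ by approximating $S$ in $L^2(\mu)$ with Lipschitz maps.

Use the coordinates $t=\|s\|_1$ and $z=(s_2,\dots,s_k)$. Each half-space $\{\pm s_1>0\}$ becomes a copy of the cone $C=\{\|z\|_1<t\}$. Consider the open dyadic cubes of one size that lie in $C$. A *layer* consists of the cubes with a given $t$-interval. A *shuffle* permutes finitely many cubes by translations, keeps each in its layer, and fixes all other points.

**Step 1. Shuffles of the half-space $\{s_1>0\}$ belong to $\mathcal G$.**

The chart $(t,z)$ is the restriction of the volume preserving flow

$$s\mapsto(s_1+|s_2|+\dots+|s_k|,\ z).$$

Apply Lemma 2 in this chart with $j=k$. Let $Q$ be a $2\times2$ block of cubes of $C$ that extends in two of the $z$-directions, which requires $k\ge3$. The resulting flows preserve volume and $\|s\|_1$, so they preserve $\mu$. Taking limits and using reflections of the block, we see that $\mathcal G$ contains every 3-cycle within such a block.

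Now take two adjacent cubes in one layer and halve all their sides. This produces two thinner layers, each a $4\times2\times\dots\times2$ array. In each array, exchanging the two original cubes is a product of $2^{k-1}$ transpositions, so it is even. The supports of our 3-cycles form a connected hypergraph on the array, so these cycles generate its alternating group. Hence the exchange belongs to $\mathcal G$.

The cubes of a layer are connected by adjacency, as one sees by moving toward $z=0$. So these exchanges generate all shuffles.

**Step 2. Shuffles are dense.**

Let $Z$ be one copy of $C$ or two, with layers extending across the copies. Let $T:Z\to Z$ preserve $t$ and the measure $e^{-t}\,dt\,dz$. Then $T$ also preserves volume.

Given $\varepsilon>0$, choose disjoint dyadic cubes $Q_1,\dots,Q_N\subset Z$ of diameter below $\varepsilon$ that carry all but $\varepsilon$ of the measure. The sets $E_l=T^{-1}(Q_l)$ and $Q_l$ have equal volume over every $t$-interval. Choose disjoint finite unions $E_l'$ of smaller dyadic cubes, all of one size, with $\sum_l|E_l\triangle E_l'|<\varepsilon$.

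In each thin layer, the volume of $E_l'$ exceeds that of $Q_l$ by at most the volume of $E_l'\setminus E_l$ there. So we may discard cubes of total volume below $\varepsilon$ and send the remaining cubes of each $E_l'$ injectively to cubes of $Q_l$ in the same layer. Extend this assignment to a shuffle. It is within $\varepsilon$ of $T$ outside a set of measure at most $3\varepsilon$.

**Step 3. Joining the half-spaces.**

By Steps 1 and 2 and symmetry, $\mathcal G$ contains every member of $\mathcal T$ that is the identity outside one half-space $\{\pm s_i>0\}$.

Up to a null set, $\mathbb R^k$ consists of two copies of $C$. Exchanging a cube with its twin in the other copy moves points only within $\{s_2>0\}$ or only within $\{s_2<0\}$. So this exchange belongs to $\mathcal G$. These exchanges and the shuffles of each copy generate all shuffles of the two copies. Step 2 now gives $\mathcal G=\mathcal T$. ∎

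Manring and Huang observe that analytic networks can approximate spurious solutions when the sources have compact support, and they suggest that the Laplace distribution avoids this problem. The next result shows that the problem occurs for Laplace sources too, even at fixed depth. We use the real analytic activation

$$\sigma_*(x)=\alpha x+(1-\alpha)\log(1+e^x).$$

**Corollary 1.** Let $k\ge3$, $\varepsilon>0$ and $s\sim\mu$.

(a) There is a flow $h$ with $h(s)\sim\mu$ and $|\operatorname{corr}(h_i(s),s_j)|<\varepsilon$ for all $i,j$.

(b) There are flows $f_n$ with activation $\sigma_*$, of one fixed depth and with a common bi-Lipschitz constant, that satisfy the same correlation bound and for which $(f_n)_\#\mu\to\mu$ in total variation.

*Proof.* Let $T(s)=s$ for $\|s\|_1\le r$ and $T(s)=-s$ otherwise. By continuity, we can choose $r$ so that $\mathbb E[T_1(s)s_1]=0$. By symmetry, $\mathbb E[T_i(s)s_j]=0$ for all $i,j$. Theorem 2 gives (a).

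For (b), replace $\sigma(x)$ in $h$ by $\sigma_*(nx)/n$, and absorb the factors $n$ into the weights. These activations have derivative in $(\alpha,1)$ and converge uniformly to $\sigma$. Their derivatives converge locally uniformly away from $0$. Thus $f_n\to h$ and $f_n^{-1}\to h^{-1}$ uniformly, and the correlation bound holds for large $n$. The Jacobians of the inverses converge wherever no pre-activation of $h$ vanishes, which is almost everywhere. So the densities converge almost everywhere, and Scheffé's lemma applies. ∎

For any fixed sample size, the best test between $f=\mathrm{id}$ and $f=f_n$ therefore has error probability tending to $1/2$. Both models are identifiable among real analytic decoders, yet the sources they assign to the data are nearly uncorrelated.

## 6 Conclusion and Future Work

For piecewise affine mixing, identifiability is decided by Gaussianity and by the affine pieces of the log-densities. Some kinked priors, such as the elastic net, are identifiable for both analytic and ReLU networks. The Laplace prior is identifiable only for the former, and with three or more sources a ReLU model determines just their $\ell_1$ norm.

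It remains open how deep a LeakyReLU flow must be to preserve the Laplace law nontrivially. Another question is whether a quantitative lower bound on the curvature of the log-densities gives stable recovery from finite samples.

## 7 LLM Usage Disclosure

This paper, including its proofs, was written by an LLM.

## 8 Reproducibility Statement

No result relies on computation. The proofs are in Sections 4 and 5 and Appendix A.

## Appendix A: Step 3 of the Proof of Theorem 1(a)

Let $k=2$ and $D=\tilde D=\mathbb R^2$, and write $s=(x,y)$. Both sources have an exponential piece, and item 3 of Assumption 2 holds. We show that $h$ is trivial.

### A.1 Curved strips

Cut the plane along the vertical lines of the arrangement and along the vertical lines through its vertices. Let $J\times\mathbb R$ be one of the resulting open strips. A line of the arrangement that meets this strip crosses it completely, through wall points with a constant bend $v$ parallel to the line. If $v\ne0$, then $v_1\ne0$, and Step 1 shows that $\phi_1$ is affine on $J$.

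Call the strip *curved* if $\phi_1$ is not affine on $J$. On a curved strip all bends vanish, so $h$ is affine there.

Since source 2 has an exponential piece, a curved strip contains a point with $L(s)=\operatorname{span}(e_2)$. By (5), $J_he_2$ lies on a coordinate axis. So one output depends only on $x$, and the other has the form $ax+by+c$. By (3), the map $y\mapsto ax+by+c$ carries $\rho_2$ to the corresponding marginal of $\tilde\mu$ for every $x\in J$. Comparing medians gives $a=0$. Hence $h$ agrees with a trivial map on each curved strip.

Define curved horizontal strips in the same way. The same conclusions hold for them.

If there were no curved strips of either kind, both $\phi_i$ would be PA on $\mathbb R$. By integrability, both would then have polygonal peaks, which is excluded. So we may assume that there is a curved vertical strip $S_0$. After composing with a trivial map, we may also assume that $h$ is the identity on $S_0$. Then

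$$\det J_h=1,\qquad \psi_2=\phi_2,\qquad \Phi=\Psi\circ h.$$

### A.2 The source densities agree

We claim that $\psi_1=\phi_1$ and that $h$ is the identity on every curved strip.

**Case 1: There is a curved horizontal strip.** Every such strip crosses $S_0$, so $h$ is the identity on it. This gives $\psi_1=\phi_1$. Such a strip also crosses every curved vertical strip, so $h$ is the identity on those as well.

**Case 2: There is no curved horizontal strip.** Then $\phi_2$ is PA on $\mathbb R$ and has a polygonal peak, so $\phi_1$ has none. Let $M=\max\phi_2$, attained at $y^*$.

The image of a curved strip other than $S_0$ is disjoint from $S_0$, so it is again vertical. Since $h$ is a homeomorphism that fixes $S_0$ pointwise, it preserves the left-to-right order of the vertical lines in curved strips. Its horizontal slope on each curved strip is therefore positive. So is its vertical slope, because $\det J_h=1$. An increasing map that preserves $\rho_2$ is the identity. Hence $h$ is a horizontal translation on each curved strip.

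It follows that $h$ maps each closed gap $I\times\mathbb R$, between or beyond the curved strips, onto some $\tilde I\times\mathbb R$. We work outward from $S_0$, say to the right. It suffices to prove the following.

> If $I$ and $\tilde I$ have the same left endpoint $x_0$, then $I=\tilde I$ and $\phi_1=\psi_1$ on $I$.

This is clear if $I$ is a single point. Otherwise, $\phi_1$ is PA on $I$, and $\psi_1$ is PA on $\tilde I$ because $\Psi=\Phi\circ h^{-1}$. By integrability, each tends to $-\infty$ at an infinite endpoint.

*Shape.* The function $\phi_1$ has a polygonal peak in $I$ exactly when some set $\{\Phi\ge c\}\cap(I\times\mathbb R)$ has a component that misses the boundary of the strip. Given a peak at $b$, take $c=\phi_1(b)+M$ and the component of $(b,y^*)$. Conversely, a horizontal line through such a component leaves the superlevel set on both sides, which gives a peak.

The map $h$ preserves this condition, so $\psi_1$ has no polygonal peak in $\tilde I$. Thus each of the two functions is nonincreasing until it reaches its infimum, and nondecreasing afterward.

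*Length and infimum.* For every integer $q\ge1$, area preservation gives

$$\int_{I\times\mathbb R}e^{q\Phi}=\int_{\tilde I\times\mathbb R}e^{q\Psi},\qquad\text{and hence}\qquad\int_I\rho_1^q=\int_{\tilde I}\tilde\rho_1^{\,q}.$$

Both densities are positive and bounded on these intervals. By the Weierstrass approximation theorem, they are equimeasurable with respect to Lebesgue measure. Hence $I=\tilde I$, and $\phi_1$ and $\psi_1$ have the same infimum $m_0$ on $I$.

*Descending parts.* The two functions agree at $x_0$. Suppose that they agree on $[x_0,\delta]$ and separate at $\delta$, before either has reached $m_0$. For small $\varepsilon>0$, both are nonincreasing on $[x_0,\delta+\varepsilon]$ and affine on $[\delta,\delta+\varepsilon]$. Their roles here are symmetric, so say that $\psi_1>\phi_1$ on $(\delta,\delta+\varepsilon]$. Then $\phi_1$ is strictly decreasing there. Put $c=\phi_1(\delta+\varepsilon/2)+M$.

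Let $U$ be the union of the components of $\{\Phi\ge c\}\cap(I\times\mathbb R)$ that meet the line $x=x_0$. Define $\tilde U$ from $\Psi$ in the same way. Then $h(U)=\tilde U$, so these sets have equal area. By monotonicity and the choice of $c$,

$$U=\{\Phi\ge c,\ x_0\le x\le\delta+\varepsilon\}\subseteq\{\Psi\ge c,\ x_0\le x\le\delta+\varepsilon\}\subseteq\tilde U.$$

But $\Phi<c<\Psi$ on an open set just to the right of $(\delta+\varepsilon/2,\,y^*)$. So $\tilde U$ has larger area than the bounded set $U$, a contradiction.

The functions therefore agree until they reach $m_0$. If $I$ is unbounded, then $m_0=-\infty$, and they agree on all of $I$. If $I$ is bounded, the same argument applies from its right endpoint, and between the two parts both functions equal $m_0$. This proves the claim.

### A.3 Following the level curves

We now have $\Phi\circ h=\Phi$ and $\det J_h=1$. Let $\Omega$ be the complement of the closures of all curved strips. It is a finite union of open rectangles, possibly unbounded, with disjoint closures. The map $h$ preserves $\Omega$ and fixes its boundary pointwise. On $\overline\Omega$, the function $\Phi$ is PA and tends to $-\infty$ at infinity.

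Subdivide $\overline\Omega$ into finitely many convex polygonal pieces on which both $h$ and $\Phi$ are affine. On each piece, the field $X=(-\phi_2',\phi_1')$ is constant. It is nonzero, because the two sources do not both have plateaus. The identities $\Phi\circ h=\Phi$ and $\det J_h=1$ give

$$J_hX=X\circ h \tag{6}$$

inside each piece.

For all but finitely many $c$, the level set $\{\Phi=c\}\cap\overline\Omega$ contains no vertex or edge of the subdivision. It is then a finite disjoint union of polygonal trajectories of $X$. Each is either a closed curve in $\Omega$ or an arc with both endpoints on $\partial\Omega$.

Closed curves are impossible. Such a curve lies in one rectangle, and it encloses a point $s^*$ with $\Phi(s^*)\ne c$. The horizontal and vertical lines through $s^*$ meet the curve on both sides of $s^*$. If $\Phi(s^*)>c$, both sources have polygonal peaks. If $\Phi(s^*)<c$, both have polygonal valleys. Assumption 2 excludes either case.

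Finally, let $\gamma$ be one of the arcs, parametrized by travel time along $X$. By (6), $h\circ\gamma$ is a trajectory of $X$ in the same level set. It starts at the same point, because $h$ fixes $\partial\Omega$. Hence $h\circ\gamma=\gamma$. These arcs are dense in $\Omega$, so $h$ is the identity on the whole plane. ∎
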